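# Deep linear Recursive Feature Machines are unstable unless half of the entries are observed

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the hidden layers of a network be trained by imposing on them a relation that trained networks are known to satisfy? Radhakrishnan, Belkin and Drusvyatskiy proposed such a method for low-rank matrix recovery. Their algorithm, deep lin-RFM, resets each of its $L$ hidden layers to a power of the average gradient outer product (AGOP) at that layer. They showed that its fixed points are the critical points of a smoothed Schatten quasi-norm, the implicit bias of a deep linear network. We determine when this result extends to local convergence. For $L\le 2$, every nondegenerate local minimizer is stable. For $L\ge3$ and small smoothing, there is a sharp threshold: the minimizer that recovers the target from random entries is stable if the observed fraction exceeds $c_L/(1+c_L)$, where $c_L=(2\cos(\pi/L))^L$, and is almost never reached below this value. The threshold is $1/2$ for three layers, $4/5$ for four and $27/28$ for six. No other non-adaptive linear measurements lower it for typical targets, and no step size brings it below $1/9$. We also construct two completion problems with a single critical point on which the algorithm fails by a margin independent of the smoothing.

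## 1 Introduction

The Neural Feature Ansatz (NFA) asserts that the Gram matrix of each layer of a trained network is proportional to a power of the AGOP at that layer [2]. Recursive Feature Machines (RFMs) turn this description into an update rule. The two uses are logically different, since an identity can hold at a solution while the iteration built from it is repelled by that solution. When does imposing the NFA on every layer lead to the right predictor?

Low-rank matrix recovery is a natural test case. The task is to recover $Y\in\mathbb R^{d_1\times d_2}$ of rank $r$ from $n$ linear measurements $y=\mathcal A(Y)$. The work [1, Section 3] proved the NFA for balanced deep linear networks and derived from it the following algorithm.

> **Algorithm 1 (Depth $L$ lin-RFM).** Start from positive definite $d_2\times d_2$ matrices $M_0^{(1)},\dots,M_0^{(L)}$ and repeat:
>
> *Step 1 (Regression).* Let $W_t$ minimize $\|W\|_F$ subject to $\mathcal A(WM_t^{(L)}\cdots M_t^{(1)})=y$. The predictor is $Z_t=W_tM_t^{(L)}\cdots M_t^{(1)}$.
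>
> *Step 2 (AGOP update).* For each $\ell$, form $R_t^{(\ell)}=(W_tM_t^{(L)}\cdots M_t^{(\ell)})^\top(W_tM_t^{(L)}\cdots M_t^{(\ell)})$ and set
> $$M_{t+1}^{(\ell)}=(1-\eta)M_t^{(\ell)}+\eta\,\big(R_t^{(\ell)}+\epsilon I\big)^{\alpha_\ell}.$$

In [1], $\eta=1$ and $M_0^{(\ell)}=I$. We allow a step size $\eta\in(0,1]$ to see whether damping helps. The exponents prescribed by the NFA are
$$\alpha_\ell=\frac1{2(L-\ell+2)}.\tag{1}$$
For this choice, [1] shows that the fixed points are the critical points of a smoothed version of $\sum_j\sigma_j(Z)^{2/(L+1)}$. This is the penalty induced by weight decay in a linear network of depth $L+1$. The authors conclude that AGOP updates capture the implicit bias of such networks without backpropagation. Their analysis leaves open whether the iteration reaches these fixed points.

We show that it generally does not. The relevant quantity is
$$p_L(\eta)=\frac{c}{1+c},\qquad c=\left(\frac{2\cos(\pi/L)}{2-\eta}\right)^{L}.\tag{2}$$

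| $L$ | 2 | 3 | 4 | 6 | $\to\infty$ |
|---|---|---|---|---|---|
| $\eta=1$ | $0$ | $1/2$ | $4/5$ | $27/28$ | $1$ |
| $\eta\to0$ | $0$ | $1/9$ | $1/5$ | $27/91$ | $1/2$ |

We prove four results.

1. **(Two layers are stable)** For $L\le2$, every nondegenerate local minimizer is an attracting fixed point, whatever the measurements and the smoothing (Theorem 1).

2. **(A sharp threshold from three layers on)** Suppose $\mathcal A$ is injective on the tangent space at $Y$. For small $\epsilon$ there is exactly one fixed point near $Y$, and it is a nondegenerate local minimizer. It is stable if an explicit effective sampling rate exceeds $p_L(\eta)$. If the rate is below $p_L(\eta)$, the initializations that converge to it form a null set (Theorem 2).

3. **(A lower bound for all measurement operators)** For a random target of low rank, this stability requires $n\ge(p_L(\eta)-o(1))\,d_1d_2$. Random entry sampling attains the bound (Corollary 1). By comparison, nuclear norm minimization completes a $d\times d$ matrix of bounded rank and coherence from $O(d\log^2d)$ entries [4].

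4. **(Failure that persists as $\epsilon\to0$)** We give two completion problems whose objective has only one critical point. In the first, that point is exactly the low-rank target, yet orbits starting arbitrarily close to it end up a fixed distance away (Theorem 3). In the second, the algorithm as stated in [1], started from the identity, oscillates forever (Theorem 4).

The mechanism can be described informally. Each layer sees the predictor through earlier layers that are one step out of date. The first layer therefore records the row space of $Z_t$, the second its first difference in time, the third its second difference, and so on. Their product extrapolates the row space by a polynomial of degree $L-1$, and the regression removes only a fraction $p$ of the resulting error. With $\nabla$ denoting the backward difference, the linearized error obeys
$$\nabla^Le_t=-\frac p{1-p}\,e_t .$$
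For $L\ge3$ this recursion has growing solutions whenever $0<p<p_L(1)$.

**Paper outline.** Section 2 linearizes the algorithm and treats $L\le2$. Section 3 proves the threshold and the sample lower bound. Section 4 presents the two examples, and Section 5 discusses the scope of the results. The appendices contain the remaining proofs.

### 1.1 Related work on reweighting and feature learning

**One-layer reweighting.** For $L=1$ and $\eta=1$, Algorithm 1 is a form of Iteratively Reweighted Least Squares (IRLS) [1, 5, 6]. Kümmerle, Masak and Stöger [7] study convergence rates of nuclear norm IRLS. Cheng, Kiani, Lu and Radhakrishnan [8] analyze the trajectory and limit of ridge-regularized lin-RFM with one layer. Kümmerle and Sigl [9] observed that one-sided weights over-penalize part of the tangent space, which slows convergence. These are the directions that become unstable here.

**Known failures of IRLS.** Aravkin, Burke and He [10] and Krämer [11] give examples in which a one-layer method fails as its smoothing parameter is adapted or sent to zero. In our results the smoothing is fixed and positive, and the one-layer method for the same objective is stable.

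**Layer-wise AGOP.** Tansley, Massart and Cartis [12] study the NFA along gradient flow in deep networks. The Deep RFM of [13] builds its layers one after another and is a different algorithm. The closest work to ours is the fixed point theorem of [1]. We know of no earlier stability analysis of Algorithm 1 for $L\ge2$.

**Dynamical systems.** As $\eta\to0$, our criterion takes the form of the secant condition for negative feedback loops [14]. Deducing almost sure avoidance from linear instability follows the approach of Lee et al. [15]. Their nonsingularity hypothesis fails everywhere for Algorithm 1, so we prove a version without it.

## 2 Deep lin-RFM and its linearized fixed point equation

### 2.1 Problem setup

Let $\epsilon>0$, $\alpha_\ell\in(0,\frac12]$ and $\phi_\ell(x)=(x+\epsilon)^{\alpha_\ell}$. Write $\mathcal N=\ker\mathcal A$, assume $\mathcal N\neq\{0\}$, and let $\Pi$ be the orthogonal projection onto $\mathcal N^\perp$. Norms of $d_1\times d_2$ matrices and their blocks are Frobenius norms.

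Given a state $(M^{(1)},\dots,M^{(L)})$, put $K=M^{(1)}\cdots M^{(L)}M^{(L)}\cdots M^{(1)}$. Step 1 returns the unique $Z$ with
$$\mathcal A(Z)=y,\qquad ZK^{-1}\perp\mathcal N.\tag{3}$$
The AGOPs are $R^{(1)}=Z^\top Z$ and $R^{(\ell+1)}=(M^{(\ell)})^{-1}R^{(\ell)}(M^{(\ell)})^{-1}$. One iteration is thus a real-analytic self-map of the convex open set of positive definite states.

For $\sigma\ge0$ define scalar functions by
$$\rho_1=\sigma^2,\qquad m_\ell=\phi_\ell(\rho_\ell),\qquad\rho_{\ell+1}=\rho_\ell/m_\ell^2,\qquad k=m_1^2\cdots m_L^2 .$$
By induction, $\rho_\ell$, $m_\ell$ and $k$ are increasing in $\sigma$, and $\rho_\ell$ is nonincreasing in $\epsilon$. Set
$$\psi_\epsilon(\sigma)=\int_0^\sigma\frac{u\,du}{k(u)},\qquad F_\epsilon(Z)=\sum_j\psi_\epsilon(\sigma_j(Z)).$$
With $|Z|=(Z^\top Z)^{1/2}$, the gradient of $F_\epsilon$ is $Z\,k(|Z|)^{-1}$.

A state is fixed exactly when $M^{(\ell)}=m_\ell(|Z|)$ for all $\ell$. By (3), fixed states correspond one to one to critical points of $F_\epsilon$ on $\{\mathcal A(Z)=y\}$, and we identify the two. This is the fixed point theorem of [1]. (The integrand printed in its arXiv version omits an exponent $-2$, which is present in the optimality condition derived there.)

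We call a fixed point *stable* if the Jacobian of the iteration has spectral radius less than one. It then attracts a neighborhood at a linear rate. We call it *unstable* if the spectral radius exceeds one. If $J$ is the Jacobian for $\eta=1$, the Jacobian for general $\eta$ is $(1-\eta)I+\eta J$.

### 2.2 The characteristic equation

Fix $Z$ and work in an orthonormal eigenbasis $v_1,\dots,v_{d_2}$ of $|Z|$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_{d_2}\geq 0$. A subscript $i$ denotes evaluation at $\sigma_i$. Put $w_\ell=m_\ell\prod_{h>\ell}m_h^2$. For a pair $(i,j)$, let $f_\ell>0$ be the divided difference of $\phi_\ell$ at $\rho_{\ell i},\rho_{\ell j}$, and set
$$b_\ell=f_\ell\Big(\frac{\rho_{\ell i}}{m_{\ell i}}+\frac{\rho_{\ell j}}{m_{\ell j}}\Big),\qquad g_\ell=f_\ell(w_{\ell i}+w_{\ell j}),\qquad T_{ij}(s)=s\sum_{\ell=1}^Lg_\ell\prod_{h<\ell}(1-b_hs).$$
With $G(E)=Z^\top E+E^\top Z$, define a bilinear form on the complexification of $\mathcal N$ by
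$$Q_s(E,E')=\langle E\,k(|Z|)^{-1},E'\rangle-\frac12\sum_{i,j}\frac{T_{ij}(s)}{k_ik_j}\,G(E)_{ij}\,G(E')_{ij}.\tag{4}$$

**Lemma 1.** *At every $Z$, the form $Q_1$ is the Hessian of $F_\epsilon$ on $\mathcal N$. At a fixed point, $\lambda\ne0$ is an eigenvalue of $J$ if and only if $Q_{1/\lambda}$ is singular.*

*Proof.* Dots denote first variations. Whenever all $M^{(\ell)}$ and $R^{(\ell)}$ are diagonal, with entries $m_{\ell i}$ and $\rho_{\ell i}$, the Daleckii–Krein formula [16, Chapter V] and the product rule give
$$\begin{aligned}
\big(D\phi_\ell(R^{(\ell)})[\dot R^{(\ell)}]\big)_{ij}&=f_\ell\,\dot R^{(\ell)}_{ij},\\
m_{\ell i}m_{\ell j}\,\dot R^{(\ell+1)}_{ij}&=\dot R^{(\ell)}_{ij}-\Big(\frac{\rho_{\ell i}}{m_{\ell i}}+\frac{\rho_{\ell j}}{m_{\ell j}}\Big)\dot M^{(\ell)}_{ij},\\
\dot K_{ij}&=\sum_\ell\Big(\prod_{h<\ell}m_{hi}m_{hj}\Big)(w_{\ell i}+w_{\ell j})\,\dot M^{(\ell)}_{ij}.
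\end{aligned}\tag{5}$$
Given $\dot Z=E\in\mathcal N$, so that $\dot R^{(1)}=G(E)$, impose
$$\dot M^{(\ell)}=s\,D\phi_\ell(R^{(\ell)})[\dot R^{(\ell)}]\qquad(\ell=1,\dots,L).\tag{6}$$
These equations determine $\dot M$ recursively from $E$. They give
$$\dot R^{(\ell)}_{ij}=G(E)_{ij}\prod_{h<\ell}\frac{1-b_hs}{m_{hi}m_{hj}},\qquad\dot K_{ij}=T_{ij}(s)\,G(E)_{ij}.$$
Hence the variation $EK^{-1}-ZK^{-1}\dot KK^{-1}$ of $ZK^{-1}$, paired with $E'$, equals $Q_s(E,E')$.

For $s=1$, equation (6) is the derivative of the identities $M^{(\ell)}=m_\ell(|Z|)$. This proves the first claim.

For $s=1/\lambda$, the equation $J\dot M=\lambda\dot M$ consists of (6) and the linearization of (3), which is $Q_s(E,\cdot)=0$. Finally, $E=0$ forces $\dot M=0$ by (6), and $\dot M=0$ forces $E=0$ by the linearization of (3). ∎

### 2.3 Stability with one or two layers

**Theorem 1.** *Let $L\le2$. Every critical point at which the Hessian of $F_\epsilon$ is positive definite on $\mathcal N$ is stable, for every $\eta\in(0,1]$.*

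*Proof.* Take $L=2$, so that $T_{ij}(s)=(g_1+g_2)s-b_1g_2s^2$. We claim that
$$g_1+g_2\ge2b_1g_2.\tag{7}$$
By continuity we may assume $\sigma_i\ne\sigma_j$. Write $m,x,z$ for the values of $m_1,\rho_2,m_2^2$ at $\sigma_i$, and use primes for their values at $\sigma_j$. Since $\sigma_i^2=m^2x$ and $\rho_2$ is increasing,
$$b_1=f_1(mx+m'x')=1-mm'\,\frac{x-x'}{\sigma_i^2-\sigma_j^2}\le1 .$$
Next, $g_2=(z-z')/(x-x')$ is the slope of a chord of the concave, nonnegative function $\phi_2^2$ on $[0,\infty)$. Therefore $g_2x\le z$ and $g_2x'\le z'$, which gives $b_1g_2\le f_1(mz+m'z')=g_1$. The two inequalities imply (7).

For complex $E\neq0$ we obtain $Q_s(E,\bar E)=c_0-c_1s+c_2s^2$, with $c_1\ge2c_2\ge0$ and $c_0-c_1+c_2>0$. The same holds for $L=1$, with $c_2=0$. This polynomial is nonincreasing on $[-1,1]$ and positive at $1$, so it has no root in $[-1,1]$. A nonreal root has $|s|^2=c_0/c_2>1$. Thus $Q_s$ is nonsingular for $|s|\le1$. By Lemma 1 the spectrum of $J$ lies in the open unit disc, and so does that of $(1-\eta)I+\eta J$. ∎

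## 3 The stability threshold for three or more layers

In this section we assume
$$L\ge2,\qquad0<\alpha_\ell<\tfrac12,\qquad\alpha_L\ge\tfrac14,\tag{8}$$
which covers the exponents (1). Put $k_0=k(0)=\epsilon^{2(\alpha_1+\dots+\alpha_L)}$.

Let $Y$ have rank $1\le r<\min(d_1,d_2)$. Let $U$, $U_\perp$ and $V_\perp$ be orthonormal bases of its column space, of the complement of that space, and of its kernel. The tangent space to the rank $r$ matrices at $Y$ is $\mathcal T=\{H:U_\perp^\top HV_\perp=0\}$. We call $Y$ *regular* if $\mathcal T\cap\mathcal N=\{0\}$, the usual injectivity condition in matrix completion [3]. For regular $Y$, define the *effective sampling rate*
$$p_{\rm eff}=\min_{0\ne E\in\mathcal N}\frac{\|U_\perp^\top EV_\perp\|^2}{\|EV_\perp\|^2}\in(0,1].$$

**Theorem 2.** *Assume (8), let $Y$ be regular, and fix $\eta\in(0,1]$. There are $\delta_0,\epsilon_0,C>0$ such that the following holds for all $0<\epsilon<\epsilon_0$. Exactly one fixed point $Z_\epsilon$ lies within $\delta_0$ of $Y$. It is a nondegenerate local minimizer of $F_\epsilon$, and $\|Z_\epsilon-Y\|\le Ck_0$. Moreover:*

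*(a) If $p_{\rm eff}>p_L(\eta)$, then $Z_\epsilon$ is stable.*

*(b) If $p_{\rm eff}<p_L(\eta)$, then $Z_\epsilon$ is unstable. For Lebesgue almost every initialization, $Z_t$ does not converge to any matrix within $\delta_0$ of $Y$.*

The proof uses two lemmas, proved in Appendices A and B.

**Lemma 2.** *Under the assumptions of Theorem 2, there are $\delta_0,C>0$ such that, for all small $\epsilon$, some critical point lies within $\delta_0$ of $Y$, and every such point lies within $Ck_0$ of $Y$.*

**Lemma 3.** *Let $f$ be a real-analytic self-map of a connected open subset of $\mathbb R^D$, and let $x_*$ be an unstable fixed point. Then $\{x:f^t(x)\to x_*\}$ has measure zero.*

Lemma 3 allows $Df$ to be singular everywhere. We need this because, for $\eta=1$, rescaling $M^{(L)}$ does not change the next state.

*Proof of Theorem 2.* By (8), $k_0\epsilon^{2\alpha_L}=o(\epsilon)$. For $\epsilon\le1$ and $\ell\le L$ we have $\rho_\ell\le\sigma^2\epsilon^{2\alpha_L}/k_0$, because $m_h\ge\epsilon^{\alpha_h}$. Hence
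$$\sigma=O(k_0)\quad\Longrightarrow\quad\rho_\ell=o(\epsilon),\qquad m_\ell\sim\epsilon^{\alpha_\ell},\qquad k\sim k_0 .\tag{9}$$

We compute the limit of $k_0Q_s$ as $\epsilon\to0$, coefficient by coefficient and uniformly over $\|Z-Y\|\le Ck_0$. For indices $j>r$, (9) applies. For $i\le r$, the numbers $\rho_{\ell i}$, $m_{\ell i}$ and $k_i$ have positive limits. The first term of (4), multiplied by $k_0$, therefore tends to $\langle EV_\perp,E'V_\perp\rangle$. The sum in (4) has three kinds of terms.

*Both indices at most $r$.* These terms are bounded, so they vanish after multiplication by $k_0$.

*Both indices greater than $r$.* Here $f_\ell\le\epsilon^{\alpha_\ell-1}$, so $b_\ell=o(1)$ and $g_\ell=O(\epsilon^{2\alpha_L-1})$. Also $G(E)_{ij}=O(k_0)$. The contribution to $k_0Q_s$ is $O(k_0\epsilon^{2\alpha_L-1})=o(1)$.

*Mixed indices $i\le r<j$.* Here $f_\ell=m_{\ell i}/\rho_{\ell i}+o(1)$. Thus $b_\ell\to1$ and $g_\ell=k_i/\sigma_i^2+o(1)$ for every $\ell$, and
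$$T_{ij}(s)=\frac{k_i}{\sigma_i^2}\big(1-(1-s)^L\big)+o(1).$$
Moreover $G(E)_{ij}=\sigma_iu_i^\top Ev_j+O(k_0)$, where $u_i=Zv_i/\sigma_i$. The pairs $(i,j)$ and $(j,i)$ contribute equally. In the limit, these terms subtract $(1-(1-s)^L)\langle U^\top EV_\perp,U^\top E'V_\perp\rangle$.

Altogether,
$$k_0Q_s(E,E')\to\langle U_\perp^\top EV_\perp,U_\perp^\top E'V_\perp\rangle+(1-s)^L\langle U^\top EV_\perp,U^\top E'V_\perp\rangle.\tag{10}$$
At $s=1$ the limit is positive definite on $\mathcal N$, by regularity. So for small $\epsilon$, $F_\epsilon$ has a positive definite Hessian throughout the feasible ball of radius $Ck_0$. With Lemma 2, this proves existence, uniqueness and nondegeneracy.

Let $N=\dim\mathcal N$. Let $p_1,\dots,p_N\in(0,1]$ be the eigenvalues of the form $\|U_\perp^\top EV_\perp\|^2$ relative to $\|EV_\perp\|^2$ on $\mathcal N$. Their minimum is $p_{\rm eff}$. By Lemma 1, the nonzero eigenvalues of $J$ are the nonzero roots of the monic polynomial $\lambda^{LN}\det Q_{1/\lambda}/\det Q_0$. By (10), this polynomial converges to
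$$\prod_{i=1}^N\big(p_i\lambda^L+(1-p_i)(\lambda-1)^L\big),$$
and its roots converge accordingly.

A zero eigenvalue of $J$ becomes $1-\eta\in[0,1)$ after damping. The nonzero limiting roots are $\lambda=1/(1-w)$, where $w^L=-p_i/(1-p_i)$ and $p_i<1$. For these,
$$|1-\eta+\eta\lambda|^2-1=\frac{\eta\,\big(2\operatorname{Re}w-(2-\eta)|w|^2\big)}{|1-w|^2}.$$
Among the $L$ choices of $w$, the largest real part is $|w|\cos(\pi/L)$. The limiting spectral radius is therefore greater than one if
$$\Big(\frac{p_{\rm eff}}{1-p_{\rm eff}}\Big)^{1/L}<\frac{2\cos(\pi/L)}{2-\eta},$$
and less than one under the opposite strict inequality. This proves (a) and the instability in (b).

Finally, suppose $Z_t$ converges. Then $R_t^{(1)}$ converges, so $M_t^{(1)}$ converges to a positive definite limit. It follows that $R_t^{(2)}$ converges, and so on through the layers. The state thus converges to a fixed point. If $\lim Z_t$ is within $\delta_0$ of $Y$, this fixed point is $Z_\epsilon$, and Lemma 3 applies. ∎

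We next relate $p_{\rm eff}$ to the number of measurements. Recall that $Y$ has coherence at most $\mu_0$ if the projections onto its column and row spaces have diagonal entries at most $\mu_0r/d_1$ and $\mu_0r/d_2$, respectively.

**Corollary 1.** *Assume (8), fix $L\ge3$, $\eta\in(0,1]$ and $\gamma>0$, and let $d=\min(d_1,d_2)\to\infty$. The following statements hold with probability tending to one.*

*(i) Let $\mathcal A$ be any fixed operator with $n\le(p_L(\eta)-\gamma)d_1d_2$. Let $Y$ have rank $r=o(d_2)$ and a uniformly distributed column space, as a product of Gaussian factors does. Then either $Y$ is not regular or case (b) of Theorem 2 holds.*

*(ii) Let $Y$ have coherence at most $\mu_0$, and observe each entry independently with probability $p$, where $\mu_0r\log(d_1+d_2)=o(pd)$. Then $Y$ is regular and $p_{\rm eff}=(1+o(1))p$. In particular, case (a) holds if $p\ge p_L(\eta)+\gamma$, and case (b) holds if $p\le p_L(\eta)-\gamma$.*

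*Proof.* Let $Y$ be regular. Take unit vectors $u$ in its column space and $v$ in its kernel, and put $E=(I-\Pi)(uv^\top)\in\mathcal N$. Then $\|U^\top EV_\perp\|\ge u^\top Ev=\|E\|^2$ and $\|EV_\perp\|\le\|E\|$. Hence $1-p_{\rm eff}\ge\|E\|^2$, that is, $p_{\rm eff}\le\|\Pi(uv^\top)\|^2$. Averaging over an orthonormal basis of the kernel gives
$$p_{\rm eff}\le\frac{u^\top Du}{d_2-r},\qquad\text{where}\quad u^\top Du:=\sum_{j=1}^{d_2}\|\Pi(ue_j^\top)\|^2 .\tag{11}$$
The symmetric matrix $D$ satisfies $0\preceq D\preceq d_2I$ and $\operatorname{tr}D\le n$.

In (i), we may take $u$ uniform on the sphere. Then $u^\top Du/d_2$ has mean at most $n/(d_1d_2)$ and variance at most $2\operatorname{tr}(D^2)/(d_1d_2)^2\le2/d_1$. Chebyshev's inequality proves (i).

In (ii), $u^\top Du$ is a sum of $d_2$ independent variables in $[0,1]$, each of mean $p$. Since $pd_2\to\infty$ and $r=o(d_2)$, the right side of (11) is $(1+o(1))p$.

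For the lower bound, note that $P_{\mathcal T}\Pi P_{\mathcal T}$ is a sum of independent positive semidefinite operators on $\mathcal T$. Each has norm at most $2\mu_0r/d$, and the sum has mean $pI$. By the matrix Chernoff inequality [17, Theorem 1.1], its least eigenvalue $c$ is at least $(1-a)p$, except with probability at most $r(d_1+d_2)\exp(-a^2pd/(4\mu_0r))$. We may let $a\to0$ slowly. In particular $Y$ is regular. For $E\in\mathcal N$ and $H=P_{\mathcal T}E$,
$$\|H\|^2=\langle E,(I-\Pi)H\rangle\le\sqrt{1-c}\,\|E\|\,\|H\|.$$
Thus $\|U_\perp^\top EV_\perp\|^2=\|E\|^2-\|H\|^2\ge c\|E\|^2$, and $p_{\rm eff}\ge c$. ∎

**Remarks.** Since $\cos^L(\pi/L)$ increases with $L$, we have $p_L(\eta)>1/9$ for all $L\ge3$ and all $\eta$. Small steps therefore do not remove the instability.

The unstable modes are rotations of the row space. In sparse linear regression, $Y$ and all elements of $\mathcal N$ are diagonal. Then $p_{\rm eff}=1$, and regular targets give stable fixed points at every depth.

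The objective is not at fault. Suppose that, with $\eta=1$, the layers are updated in order, and each $R^{(\ell)}$ is recomputed from $Z_t$ and the *new* earlier layers. Then $M^{(\ell)}_{t+1}=m_\ell(|Z_t|)$, which is one-layer lin-RFM with $\phi(\sigma^2)=k(\sigma)^{1/2}$. The case $L=1$ of Theorem 1 uses only that $\phi$ is smooth, positive and increasing, so this variant is stable at $Z_\epsilon$.

## 4 Failure that persists as the smoothing vanishes

Theorem 2 leaves two questions open. The oscillations might always shrink to zero with $\epsilon$. The identity initialization might also always lie in the exceptional null set. We rule out both possibilities.

Throughout this section, $L=3$, $\eta=1$, and $(\alpha_1,\alpha_2,\alpha_3)=(\frac18,\frac16,\frac14)$ as in (1). Both examples belong to the family
$$Z(\xi)=\begin{bmatrix}\sqrt{1-\theta}\,I_r&\sqrt{1-\theta}\,\delta\\ \sqrt\theta\,I_r&\sqrt\theta\,\xi\\0&\beta\end{bmatrix},\qquad\delta,\xi\in\mathbb R^r,\tag{12}$$
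in which only the $r$ entries $\sqrt\theta\,\xi$ are unobserved.

**Theorem 3.** *Take $r=2$, $\delta=0$ and $\beta=0$, and let $Y=Z(0)$, the unique completion of rank two. For every $\epsilon>0$, $Y$ is the only critical point of $F_\epsilon$ and is its global minimizer. Nevertheless, for every $\theta>\frac12$ close enough to $\frac12$, there is $c>0$ with the following property. Given any neighborhood of $Y$, there is a nonempty open set of initializations for which $Z_0$ lies in that neighborhood and, for all small $\epsilon$,*
$$\liminf_{t\to\infty}\|Z_t-Y\|\ge c .$$

In this example $p_{\rm eff}=1-\theta$. Approximate recovery can thus fail immediately below the threshold.

**Theorem 4.** *Take $r=1$. There are $\theta\in(0,1)$ and $\delta,\beta,c,\epsilon_0>0$ such that, for all $0<\epsilon<\epsilon_0$, the global minimizer of $F_\epsilon$ is its only critical point, and the iterates started from $M_0^{(\ell)}=I$ satisfy*
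$$\limsup_{t\to\infty}\|Z_{t+1}-Z_t\|\ge c .$$

The proofs are in Appendices C–E. Both rescale the iteration near a rank $r$ matrix and analyze the resulting nonlinear recursion.

## 5 Summary and broader perspectives

**Summary.** The fixed point theorem for deep lin-RFM extends to a general local convergence theorem for at most two hidden layers, and no further. With three or more layers and small smoothing, the sampling threshold for stability is $p_L(\eta)$. Without damping, it is at least one half.

Our results have three limitations. Theorem 2 gives no explicit $\epsilon_0$ and does not cover $p_{\rm eff}=p_L(\eta)$. Its non-convergence statement concerns almost every initialization, so it does not single out the identity on a given instance. The constants in Theorems 3 and 4 are small because the examples lie near the threshold, and we have not determined the size of the oscillations on large random instances.

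**Broader perspectives on training by ansatz.** Gradient flow with weight decay and Algorithm 1 are tied to the same penalty, but only the former is a descent method. Layer-wise AGOP updates introduce delays that a fixed point equation cannot detect. The order in which the layers are updated should therefore be treated as part of the design of any method built on the NFA.

## A Proof of Lemma 2

Let $q=2\prod_\ell(1-2\alpha_\ell)$. By (8), $0<q<1$. As $\epsilon\downarrow0$, the derivative $\psi_\epsilon'(\sigma)=\rho_{L+1}/\sigma$ increases to $\sigma^{q-1}$. In particular $\partial_\epsilon\psi_\epsilon\le0$. For feasible $Z$ write
$$\Delta=\|Z-Y\|,\qquad D(\epsilon,Z)=F_\epsilon(Z)-F_\epsilon(Y).$$

**Growth away from $Y$.** Let $Z_r$ be a best rank $r$ approximation of $Z$. Then $\|Z_r-Y\|\le2\Delta$, and the Schur complement formula gives $\|U_\perp^\top Z_rV_\perp\|=O(\Delta^2)$. By regularity,
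$$\Delta=O(\|U_\perp^\top ZV_\perp\|)=O(\|Z-Z_r\|+\Delta^2).$$
So there are $c_1,\delta_0>0$ such that $c_1\Delta\le\sigma_{r+1}(Z)\le\Delta$ whenever $\Delta\le\delta_0$.

Near the nonzero singular values of $Y$, both $\psi_\epsilon'$ and $\partial_\epsilon\psi_\epsilon'$ are bounded uniformly in $\epsilon\le1$. Treating the top $r$ singular values separately from the rest, we find $C_1$ with
$$\psi_\epsilon(\sigma_{r+1}(Z))-C_1\Delta\le D\le C_1\Delta+d_2\Delta^q/q,\qquad\partial_\epsilon D\le C_1\Delta.\tag{13}$$

Next,
$$\frac{d\log\psi_\epsilon'}{d\log\sigma}=2\prod_{\ell}\Big(1-\frac{2\alpha_\ell\rho_\ell}{\rho_\ell+\epsilon}\Big)-1$$
is decreasing in $\sigma$. Hence the minimum of $\psi'_\epsilon$ on an interval is attained at an endpoint. Put $B=2(C_1+2)/c_1$, and shrink $\delta_0$ so that $\delta_0^{q-1}>B$. By (9), $\psi_\epsilon'(2Bk_0)\to2B$. For small $\epsilon$ we therefore have $\psi_\epsilon'>B$ on $[2Bk_0,\delta_0]$, and so $\psi_\epsilon(\sigma)\ge B\sigma/2$ on $[4Bk_0,\delta_0]$. With $C=4B/c_1$, (13) yields
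$$Ck_0\le\Delta\le\delta_0\quad\Longrightarrow\quad D(\epsilon,Z)\ge2\Delta.\tag{14}$$
Since $D(\epsilon,Y)=0$, a minimizer of $F_\epsilon$ over the feasible ball of radius $\delta_0$ is interior. It is the required critical point.

**No distant critical points.** Let $\mathcal S$ be the set of pairs $(\epsilon,Z)$ with $\epsilon>0$, $Z$ critical for $F_\epsilon$, and $\Delta>Ck_0$. It suffices to show that $(0,Y)\notin\overline{\mathcal S}$, since we may then shrink $\delta_0$.

The gradient of $F_\epsilon$ is built from eigendecompositions and real powers. Thus $\mathcal S$ is definable in the real exponential field, which is o-minimal [18]. We use two facts about such structures [19, Chapters 3, 6 and 7]. Every point in the closure of a definable set is the limit of a definable curve in that set. Every definable function of one variable is $C^1$ and monotone on some interval $(0,a)$.

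Suppose $(0,Y)\in\overline{\mathcal S}$. These facts give a $C^1$ curve $(\epsilon,Z(\epsilon))\in\mathcal S$ along which $\Delta(\epsilon)$ decreases to zero as $\epsilon\downarrow0$. By (13), $D\to0$ along the curve. Since $Z(\epsilon)$ is critical and $Z'(\epsilon)\in\mathcal N$, the total derivative of $D$ equals $\partial_\epsilon D$. Therefore
$$D(\epsilon,Z(\epsilon))\le C_1\int_0^\epsilon\Delta(u)\,du\le C_1\epsilon\,\Delta(\epsilon).$$
This contradicts (14) for small $\epsilon$. ∎

## B Proof of Lemma 3

**Local statement.** Split $\mathbb R^D=E_u\oplus E_c$ according to whether the eigenvalues of $J=Df(x_*)$ have modulus greater than one or at most one. There are $a>b>1$ and norms in which $J$ expands $E_u$ by at least $a$ and $E_c$ by at most $b$. Use the maximum of these two norms. Let $\mathcal B$ be a closed ball about $x_*$ on which $f-J$ has Lipschitz constant at most $(a-b)/2$.

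Suppose the difference $v$ of two points of $\mathcal B$ satisfies $|v_u|\ge|v_c|$. Then the difference of their images satisfies the same inequality, and $|v_u|$ grows by a factor of at least $(a+b)/2>1$. Hence the closed set $\mathcal W$ of points whose orbits stay in $\mathcal B$ meets each translate of $E_u$ at most once. By Fubini's theorem, $\mathcal W$ is null.

**Global statement.** The maximal rank of $Df^t$ is nonincreasing in $t$, so it equals some $\rho\ge1$ for all $t\ge T$. By analyticity it is attained almost everywhere. Choose an open set $\mathcal U\ni x_*$ with $f^t(\mathcal U)\subset\mathcal B$ for $0\le t\le T$.

Suppose the basin of $x_*$ has positive measure. Then there are $t_0$ and a compact set $E$ of positive measure whose orbits stay in $\mathcal U$ from time $t_0$ on. Put $A=f^{t_0+T}(E)\subset f^T(\mathcal U)$. Apply the constant rank theorem at a density point of $E$ where $Df^{t_0+T}$ has rank $\rho$. It shows that $A$ has positive $\rho$-dimensional Hausdorff measure $\mathcal H^\rho$.

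By Sard's theorem in the form [20, 3.4.3], a smooth map sends the set where its rank is less than $\rho$ to an $\mathcal H^\rho$-null set. The part of $\mathcal U$ where $Df^T$ has rank $\rho$ is a countable union of open sets $O$, on each of which $f^T$ is a submersion onto a $\rho$-dimensional submanifold. For one of them, $A\cap f^T(O)$ has positive measure. Then $O\cap(f^T)^{-1}(A)$ has positive Lebesgue measure. But this set lies in $\mathcal W$: its orbits stay in $\mathcal B$ for $T$ steps, and afterwards follow orbits from $A$. This is a contradiction. ∎

## C The rescaled iteration

For the family (12), Step 1 gives $\xi=K_{11}^{-1}K_{12}$, where $K_{11}$ is the leading $r\times r$ block of $K$. Also
$$Z^\top Z=\begin{bmatrix}I&X\\X^\top&|X|^2+\beta^2+\theta(1-\theta)|\xi-\delta|^2\end{bmatrix},\qquad X=(1-\theta)\delta+\theta\xi.$$
Since $\eta=1$, the layer $M_t^{(\ell)}$ is determined by $\xi_{t-1},\dots,\xi_{t-\ell}$ once $t\ge\ell$. For $t\ge3$ the algorithm is thus a map on *histories* $(\xi_{t-1},\xi_{t-2},\xi_{t-3})$. Where the three Gram matrices are nonsingular, this map is analytic in the history and in all parameters, including at $\epsilon=0$.

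Put $\kappa=(1-\theta)/\theta$. For a scale $\tau>0$, write
$$\beta=\tau^4\hat\beta,\qquad\xi_t=\tau^4x_t/\theta,\qquad H_t=(\hat\beta^2+\kappa|x_t|^2)^{1/2},\qquad\mu_t=H_{t-1}^{1/4},\qquad\nu_t=(H_{t-1}/\mu_{t-1})^{1/3},$$
$$x_t'=\frac{x_t-(1-\tau\mu_t)x_{t-1}}{\mu_t},\qquad x_t''=\frac{x_t'-(1-\tau\nu_t)x_{t-1}'}{\nu_t}.$$

**Lemma 4.** *Let $\epsilon=0$ and $\delta=0$. Where $H_{t-1},H_{t-2},H_{t-3}>0$, the iterate $x_t$ is an analytic function of $(\tau,\theta,x_{t-1},x_{t-2},x_{t-3})$ near $\tau=0$, and*
$$\mu_t\nu_t\,(x_t''-x_{t-1}'')=-\kappa x_t+O(\tau^2).\tag{15}$$

*Proof.* All remainders below are analytic. Let $D_j=\operatorname{diag}(I_r,\tau^j)$. Say that a symmetric matrix $R$ has type $(j;x,H)$ if
$$R=D_j\big(C^\top C+O(\tau^2)\big)D_j,\qquad C=\begin{bmatrix}I&x\\0&H\end{bmatrix},\quad H>0.$$
For $j\ge2$, such a matrix has $r$ eigenvalues $1+O(\tau^2)$. Its remaining eigenvalue is simple and equals $\tau^{2j}(H^2+O(\tau^2))$, with eigenvector $(-\tau^j(x+O(\tau^2)),1)$. Let $M=R^{1/(2j)}$ and $\mu=H^{1/j}$. The spectral decomposition gives
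$$N:=D_{j-1}MD_j^{-1}=\begin{bmatrix}I+O(\tau^2)&(1-\tau\mu)x+O(\tau^2)\\ \tau^{2j-1}(x^\top+O(\tau))&\mu+O(\tau^2)\end{bmatrix}.$$
If $\tilde R$ has type $(j;\tilde x,\tilde H)$, then computing $\tilde CN^{-1}$ shows that $M^{-1}\tilde RM^{-1}$ has type
$$\big(j-1;\ (\tilde x-(1-\tau\mu)x)/\mu,\ \tilde H/\mu\big).$$

Our exponents are $1/(2j)$ for $j=4,3,2$. Hence $R_t^{(1)},R_t^{(2)},R_t^{(3)}$ have types $(4;x_t,H_t)$, $(3;x_t',H_t/\mu_t)$ and $(2;x_t'',H_t/(\mu_t\nu_t))$. Let $N_1,N_2,N_3$ be the matrices $N$ of the three layers at time $t$, and put $P=N_3N_2N_1$. Then $K=D_4P^\top D_1^{-2}PD_4$. Writing $\chi$ for the value of $\mu$ in $N_3$, we have
$$P_{12}=(1-\tau\mu_t)x_{t-1}+\mu_t(1-\tau\nu_t)x_{t-1}'+\mu_t\nu_t(1-\tau\chi)x_{t-1}''+O(\tau^2),$$
$$P_{11}=I+O(\tau^2),\qquad P_{21}^\top=\tau^3(x_{t-1}''+O(\tau)),\qquad P_{22}=\mu_t\nu_t\chi+O(\tau^2).$$
So $K_{11}=I+O(\tau^2)$ and $\tau^{-4}K_{12}=P_{11}^\top P_{12}+\tau^{-2}P_{21}^\top P_{22}$. The terms containing $\chi$ cancel, which leaves
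$$x_t/\theta=(1-\tau\mu_t)x_{t-1}+\mu_t(1-\tau\nu_t)x_{t-1}'+\mu_t\nu_tx_{t-1}''+O(\tau^2).$$
By the definitions of $x'_t$ and $x''_t$, the iterate $x_t$ equals the same three terms with $x_t''$ in place of $x_{t-1}''$. Subtracting gives (15). ∎

We record one expansion for use in both examples. Let $S$ be the delay operator, $\nabla=1-S$ and $\omega=e^{i\pi/3}$. Note that $1-\bar\omega=\omega$ and $\omega^3=-1$. At $\tau=0$, the left side of (15) is $\mu\nu\nabla(\nu^{-1}\nabla(\mu^{-1}\nabla x))$. Put
$$a=\log\mu=\tfrac S4\log H,\qquad b=\log\nu=\tfrac S3\big(1-\tfrac S4\big)\log H.$$
To first order in $(a,b)$, the left side equals $\nabla^3x+\mathcal E$, where
$$\mathcal E=(a+b)\nabla^3x-\nabla(b\nabla^2x)-\nabla^2(a\nabla x).$$
For $x_t=\zeta^t$, $a_t=a_0s^{-t}$ and $b_t=b_0s^{-t}$, this becomes
$$\mathcal E_t=w(w-v)\big[(w+v)a_0+wb_0\big](\zeta/s)^t,\qquad w=1-1/\zeta,\quad v=1-s/\zeta.\tag{16}$$

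## D Proof of Theorem 3

**The objective.** Let $z$ be the last column of a feasible $Z$. The last column of $Y$ is zero, and its other columns agree with those of $Z$. So the derivative of $F_\epsilon$ at $Z$ in the direction $Z-Y$ is $z^\top k(|Z^\top|)^{-1}z$, which is positive unless $Z=Y$. This proves the first claim.

**Coordinates.** Take $\epsilon=0$ for now, identify $\mathbb R^2$ with $\mathbb C$, and put $\gamma=1-\kappa$. The history map commutes with rotations of $\xi$. Up to rotation, a history with nonzero entries is described by
$$\tau=(\theta|\xi_{t-1}|)^{1/4},\qquad\mathbf g=(g_1,g_2)=(\xi_{t-1}/\xi_{t-2},\ \xi_{t-2}/\xi_{t-3}).$$
By Lemma 4 with $\hat\beta=0$ and $x_{t-1}=1$, the next ratio $\Gamma(\tau,\gamma,\mathbf g)=\xi_t/\xi_{t-1}$ is real-analytic near $\tau=\gamma=0$, $\mathbf g=(\omega,\omega)$. One iteration is
$$\tau^+=\tau|\Gamma|^{1/4},\qquad\mathbf g^+=(\Gamma,g_1).$$
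At $\tau=\gamma=0$, the sequence $x_t=\omega^t$ solves (15), so $(\omega,\omega)$ is a fixed point of the ratio map.

**The ratio map contracts.** Substitute $x_t=\omega^t(1+u_t)$, so that $\log H=\operatorname{Re}u$ to first order. In (16) take $\zeta=\omega$. Then $w=\omega$, $v-w=\bar\omega(1-s)$ and $v^3+1=(v-w)(v^2+vw+w^2)$. The linearization of (15) is therefore
$$A(S)\nabla u=B(S)\operatorname{Re}\nabla u,$$
where
$$A(s)=\frac{v^2+v\omega+\omega^2}{\omega}=2+\frac{1+3\sqrt3\,i}2s-s^2,$$
$$B(s)=(\omega+v)\frac s4+\omega\frac s3\Big(1-\frac s4\Big)=\frac{13+7\sqrt3\,i}{24}s-\frac{2-\sqrt3\,i}{12}s^2.$$
Since $x_t/x_{t-1}=\omega(1+\nabla u_t)$ to first order, this is the linearized ratio map. Let subscripts $R$ and $I$ denote real and imaginary parts of coefficients. The eigenvalues are the reciprocals of the roots of
$$12\big[A_R(A_R-B_R)+A_I(A_I-B_I)\big]=48+11s+21s^2-9s^3+10s^4.$$
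Multiplying this polynomial by $3-s^2$ gives
$$144+33s+15s^2-38s^3+9s^4+9s^5-10s^6.$$
The absolute values of the nonconstant coefficients sum to $114<144$, so there is no root with $|s|\le1$. In a suitable norm, the ratio map is thus a uniform contraction near $(\omega,\omega)$ for small frozen values of $(\tau,\gamma)$. Its fixed point $\mathbf g_*=(g_*,g_*)$ depends analytically on $(\tau,\gamma)$.

**The amplitude.** For $\tau=0$, substituting $x_t=g_*^t$ in (15) gives
$$(1-1/g_*)(1-|g_*|^{1/4}/g_*)(1-|g_*|^{1/2}/g_*)=-1+\gamma.$$
For $x_t=\omega^t$ and $\gamma=0$, the left side of (15) divided by $x_t$ is $(\omega+\tau\bar\omega)^2\omega$, whose $\tau$-derivative at zero is $2\omega$. Writing $g_*=\omega e^y$, we obtain $\omega(3y-\frac34\operatorname{Re}y+2\tau)=\gamma$ to first order. Multiplying by $\bar\omega$ and taking real parts,
$$\log|g_*|=\tfrac29(\gamma-4\tau)+O(\gamma^2+\tau^2).$$

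For small $\gamma>0$, consider the tube $0<\tau\le\gamma/2$, $\|\mathbf g-\mathbf g_*(\tau,\gamma)\|\le\gamma^{3/2}$. On it,
$$\log(\tau^+/\tau)=\frac{\gamma-4\tau}{18}+O(\gamma^{3/2}),\qquad|\tau^+-\tau|=O(\gamma^2).$$
If $c'<1$ is the contraction constant, then
$$\|\mathbf g^+-\mathbf g_*(\tau^+,\gamma)\|\le c'\gamma^{3/2}+O(\gamma^2)<\gamma^{3/2}.$$
Also, $\tau$ grows by at least a fixed factor when $\tau\le\gamma/5$, and it decreases when $\tau\ge\gamma/3$. Let $\mathcal K$ be the compact set of histories in the tube with $\tau\ge\gamma/8$. It follows that the tube is invariant, that $\mathcal K$ is mapped into its own interior, and that every orbit in the tube enters this interior.

**Positive smoothing.** On $\mathcal K$ all Gram matrices are nonsingular, so $\mathcal K$ remains invariant for small $\epsilon>0$. Choose a history in the tube with $\tau$ as small as desired, and let $M_0$ be the state it produces for $\epsilon=0$. Then $Z_0$ is as close to $Y$ as desired, and the orbit reaches the interior of $\mathcal K$ in finitely many steps. By continuity, the same holds for all nearby initializations and all small $\epsilon$. From then on, $\|Z_t-Y\|=\sqrt\theta\,|\xi_t|\ge(\gamma/8)^4$. ∎

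## E Proof of Theorem 4

Take $\beta=\tau^4$, and write $\Phi$ for the history map on $\mathbb R^3$ in the coordinates $x=\theta\xi/\tau^4$. Let $\Phi_\theta$ be its limit for $\epsilon=\delta=0$ and $\tau\to0$, given by Lemma 4. We choose $\theta,\tau,\delta,\epsilon_0$ in this order. For fixed $\theta$, the remaining choices make $\Phi$ as $C^1$-close to $\Phi_\theta$ as we wish on a fixed ball.

**The origin attracts at the threshold.** Let $\theta=\frac12$. Then $\log H=x^2/2+O(x^4)$, and (15) at $\tau=0$ reads
$$(2-S)(1-\omega S)(1-\bar\omega S)x=-\mathcal E+O(|x|^5).$$
The map $\Phi_{1/2}$ is odd, with eigenvalues $\frac12,\omega,\bar\omega$ at the origin. The coordinate $z_t=(2-S)(1-\bar\omega S)x_t/(3\omega)$ vanishes on the stable mode and equals $A\omega^t$ when $x_t=2\operatorname{Re}(A\omega^t)$. It satisfies
$$z_t=\omega z_{t-1}-\mathcal E_t/(3\omega)+O(|x|^5).$$

We compute the coefficient of $|A|^2A\omega^t$ in $\mathcal E_t$. The constant part of $\log H$ contributes nothing, since $v=w$ in (16) when $s=1$. The only other contribution has $\zeta=\bar\omega$, $s=\bar\omega^2$, $a_0=s/8$ and $b_0=s/6-s^2/24$. Then $w=\bar\omega$ and $v=\omega$, and the coefficient is
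$$\bar\omega(\bar\omega-\omega)(a_0+\bar\omega b_0)=\frac{(1+\omega)^2}6=\frac\omega2.$$
Since $\omega^2\neq1$ and $\omega^4\ne1$, the other cubic monomials can be removed by a change of variables. The normal form on the center manifold is
$$z\mapsto\omega z\big(1-|z|^2/6\big)+O(|z|^4).$$
By the center manifold reduction principle [21, Chapters 4 and 5], the origin is asymptotically stable. It therefore has arbitrarily small compact neighborhoods that are mapped into their own interiors.

**Oscillation just beyond the threshold.** The Jacobian $J_\theta=D\Phi_\theta(0)$ has eigenvalues $1/(1+\kappa^{1/3})$, $\lambda_\theta=1/(1-\kappa^{1/3}\omega)$ and $\bar\lambda_\theta$. Decompose $v=v_s+v_c$ into the real eigenline and the complementary invariant plane. Choose norms, continuous in $\theta$, in which $J_\theta$ multiplies $|v_c|$ by exactly $|\lambda_\theta|$, and put $\|v\|=\max(|v_s|,|v_c|)$. The vector $(1,0,0)$ is not on the eigenline. We may therefore scale the norms so that it is interior to the cone $\mathcal C=\{|v_s|\le|v_c|\}$.

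Fix a small ball $\mathcal B$ about the origin and a compact neighborhood $\mathcal K\subset\mathcal B$ with $\Phi_{1/2}(\mathcal K)\subset\operatorname{int}\mathcal K$. Then fix $\theta>\frac12$ close to $\frac12$, so that $|\lambda_\theta|>1$. There is $r_0>0$ such that every $\Phi$ sufficiently $C^1$-close to $\Phi_\theta$ has the following properties:

- $\Phi(\mathcal K)\subset\mathcal K$, and $\|D\Phi-J_\theta\|\le\frac1{10}$ on $\mathcal B$;
- $\Phi$ has a fixed point $x_*\in\mathcal K$, and $\|D\Phi-J_\theta\|\le(|\lambda_\theta|-1)/2$ within distance $r_0$ of $x_*$.

Since $\|(J_{1/2}-I)v\|\ge\|v\|/2$, we also have
$$\|\Phi(x)-x\|\ge\tfrac13\|x-x_*\|\qquad(x\in\mathcal B).\tag{17}$$

Consider an orbit that starts in $\mathcal K$ with $v=x-x_*\in\mathcal C\setminus\{0\}$. The first property keeps $v$ in $\mathcal C$, and shows that each step multiplies $\|v\|$ by at least $0.9$. By the second, $\|v\|$ grows geometrically while $\|v\|\le r_0$. So eventually $\|v\|\ge0.9\,r_0$ for all time. By (17), successive histories then differ by at least $0.3\,r_0$, uniformly in $\epsilon$.

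**Uniqueness of the critical point.** At a critical point, $K=k(|Z|)$ is a function of the $2\times2$ matrix $Z^\top Z$. Since $k$ is increasing and $k/\sigma^2$ is decreasing, $K=c_1Z^\top Z+c_2I$ with $c_1\ge0$ and $c_2>0$. Thus
$$\xi=\frac{c_1}{c_1+c_2}\big((1-\theta)\delta+\theta\xi\big),$$
which forces $\xi\in[0,\delta]$. For small $\delta$, the corresponding constant history lies in $\mathcal B$, so it equals $x_*$ by (17). The critical point $\xi_*$ is therefore unique. As $F_\epsilon$ is coercive, it is the global minimizer.

**The identity initialization enters the cone.** It remains to check that $(\xi_2,\xi_1,\xi_0)-\xi_*(1,1,1)$ is interior to $\mathcal C$. Take $\epsilon=0$. For $\delta=0$, every $\xi_t$ is zero, and all layers and AGOPs are diagonal with first entry $1$. The second entries of the three layers are $(\tau,\tau^{4/3},\tau^2)$ at time $1$ and $(\tau,\tau,\tau^{5/6})$ at time $2$.

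We differentiate in $\delta$ at $\delta=0$ using (5). Dots on matrices now denote derivatives of the off-diagonal entry. As $\tau\to0$, the divided differences in (5) tend to one, and so do the two sums in parentheses at times $1$ and $2$. We obtain in turn
$$\dot\xi_0=0,\qquad\dot M_1^{(\ell)}\sim1-\theta,\qquad\dot\xi_1\sim1-\theta,\qquad\dot R_1^{(1)}\sim(1-\theta)(1+\theta),$$
$$\dot R_1^{(2)}\sim\theta(1-\theta)\tau^{-1},\qquad\dot R_1^{(3)}\sim\theta(1-\theta)\tau^{-7/3},$$
$$\dot\xi_2\sim\dot R_1^{(1)}+\tau\dot R_1^{(2)}+\tau^2\dot R_1^{(3)}\sim\theta(1-\theta)\tau^{-1/3}.$$
Thus $\dot\xi_2\to\infty$, while $\dot\xi_1$, $\dot\xi_0$ and $\xi_*/\delta$ remain bounded. Choose $\tau$ small and then $\delta>0$ small. The initial history lies in the interior of $\mathcal K$. Its displacement from $x_*$ is nonzero and points nearly along $(1,0,0)$, so it lies in the interior of $\mathcal C$. Both conditions persist for all small $\epsilon>0$, and the theorem follows. ∎
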